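\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,tikz,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{3\textup{LIN}(2)}

\title{Triangles and Even Subgraphs:\\ Hardness of Approximation for Metric TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery is needed to prove the known hardness of the metric Traveling Salesman Problem (TSP)? Nagda, Raghavan and Thakurta showed that approximation within $111/110-\eps$ is NP-hard, by placing a machine-discovered gadget inside the weighted bi-wheel reduction of Chleb\'ik and Chleb\'ikov\'a. We give a short proof of the slightly stronger bound $109/108-\eps$, based on two changes:

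a) Equations: A linear equation mod $2$ is encoded by a triangle. It is enforced by the fact that a tour has even degrees.

b) Variables: A variable is encoded by a random graph of degree four with some pendant edges. Only its even subgraphs need to expand, and one union bound shows that they do.

The reduction is deterministic and every step can be checked by hand. The only hardness result used is H\aa stad's theorem on $\lin$, in its bounded-occurrence form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Can the best inapproximability bound for metric TSP be derived from H\aa stad's theorem~\cite{Has01} in a few pages, with no computer and no imported amplifier theorem? We show that it can.

The bound has been raised many times: \cite[some constant above $1$]{PY93}, \cite[$5381/5380$]{Eng03}, \cite[$3813/3812$]{BS00}, \cite[$220/219$]{PV06}, \cite[$185/184$]{Lam14}, \cite[$123/122$]{KLS15}, \cite[$117/116$]{CC22}. The best value we know of is $111/110$, due to Nagda, Raghavan and Thakurta~\cite[Theorem~4.1]{NRT25}.\footnote{That paper also treats certification on random regular graphs and MAX-$k$-CUT, which we do not consider here. Its MAX-$k$-CUT factors have since been improved, with proofs by hand, by Ni~\cite{Ni26}.} Their proof has three substantial parts, and we replace each of them.

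\begin{itemize}
\item[a)] \emph{The equation gadget.} The gadget of~\cite{NRT25} was found by AlphaEvolve, and its parameters were verified by brute force over its tours. Ours is a triangle joined to a central vertex. It has no auxiliary vertices, and its analysis is a parity count.

\item[b)] \emph{The amplifier.} The reduction of~\cite{NRT25} starts from a weighted hybrid constraint satisfaction problem (CSP), whose hardness is quoted from~\cite{CC22} and rests on the analysis of weighted bi-wheel amplifiers there. We reduce directly from $\lin$. The amplifier we need is constructed from scratch in about a page (Appendix~\ref{app:amp}).

\item[c)] \emph{The soundness argument.} The argument of~\cite{NRT25} separates honest from dishonest variables, assigns some of the latter at random, and tracks the components of the tour inside each gadget. We use one charging rule followed by a majority vote.
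\end{itemize}

Section~\ref{sec:tsp} states the result and explains the construction. Appendices~\ref{app:red} and~\ref{app:amp} contain the complete proof.

\section{Parity based NP-Hardness for Approximating Metric TSP}
\label{sec:tsp}

An instance of metric TSP is a finite metric space, and the task is to find a shortest cycle through all its points. Since $109/108>111/110$, the following theorem contains that of~\cite{NRT25}.

\begin{thm}\label{thm:main}
Approximating metric TSP within a factor of $109/108-\eps$ is NP-hard for every fixed $\eps>0$.
\end{thm}

As in~\cite{Lam14,KLS15}, we view a tour as a connected spanning multiset of edges with all degrees even, and we may declare some edges \emph{forced}, so that every tour has to use them. All edges in our graph have length one.

\mypar{Encoding an equation} Each occurrence of a literal is represented by a vertex called a \emph{contact}. One edge, its \emph{leg}, leads from the contact into the graph of the variable. The intended tour uses the leg exactly when the literal is true. The contact also has a forced edge to a central vertex $s$, so a false contact needs one more edge to have even degree. We join the three contacts of an equation by a triangle (Figure~\ref{fig:gadgets}, right). The false contacts can be paired along the triangle exactly when an odd number of the three literals are true. Otherwise the tour pays at least $1/2$ extra.

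\mypar{Encoding a variable} The other vertices in the graph of a variable have degree four and are called \emph{checkers}. The edges are colored $0$ and $1$, with two of each color at every checker, and the intended tour takes the color equal to the value of the variable. To encourage this we split each checker in two, one half for each color, and join the halves by two forced edges (Figure~\ref{fig:gadgets}, left). A checker then costs $3$ if the tour follows one color through it, and at least $4$ otherwise.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=1pt,minimum size=15pt},
                    f/.style={red,very thick}]
\node[v] (a) at (0,1.1) {$v_0$};
\node[v] (b) at (0,-0.5) {$v_1$};
\draw (-1.4,1.1)--(a)--(1.4,1.1);
\draw (-1.4,-0.5)--(b)--(1.4,-0.5);
\draw[f] (a) to[bend left=25] (b);
\draw[f] (a) to[bend right=25] (b);
\begin{scope}[xshift=5.5cm]
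\node[v] (s) at (0,0) {$s$};
\node[v] (x) at (90:1.15) {};
\node[v] (y) at (210:1.15) {};
\node[v] (z) at (330:1.15) {};
\draw (x)--(y)--(z)--(x);
\draw (x)--(90:1.9) (y)--(210:1.9) (z)--(330:1.9);
\draw[f] (s)--(x) (s)--(y) (s)--(z);
\end{scope}
\end{tikzpicture}
\caption{A split checker (left), and an equation with its three contacts and legs (right). Forced edges are thick and red. All equations share the vertex $s$.}
\label{fig:gadgets}
\end{figure}

\mypar{Why a plain random graph suffices} Reduce the multiplicities of an arbitrary tour mod $2$, and consider the edges on which the result differs from a color class. By parity, these edges have degree $0$, $2$ or $4$ at every checker, and the tour pays extra wherever the degree is $2$. So we need expansion only for \emph{even} subgraphs. These have $8$ possible patterns at a checker instead of $16$, which leaves room for a crude union bound.

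\mypar{Comparison to earlier reductions} The closest constructions are those of~\cite{KLS15,CC22,NRT25}, and we borrow several things from this line of work. Forced edges and their removal are taken from~\cite{Lam14}. The central vertex, the balancing of literals and the pair of parallel forced edges appear in~\cite{KLS15}; the unit weights on that pair are as in~\cite{CC22,NRT25}. Amplifiers with contacts and checkers, decoded by majority, follow Berman and Karpinski~\cite{BK99,BK01}, and an expansion property tailored to a TSP reduction was already used in~\cite{PV06}. Proving expansion by a union bound over random pairings is the method of Bollob\'as~\cite{Bol88}. Coloring an Euler circuit alternately goes back to Petersen~\cite{Pet91}.

To our knowledge, the new ingredients are the contact with a single leg and the restriction to even subgraphs. In a bi-wheel a contact lies on a cycle, so its value does not affect the parity of its degree. The equation gadget must then read the value through connectivity, which is what makes it hard to design. The costs per equation compare as follows.

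\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Variables & Equation gadget & Gap & Ratio\\
\midrule
\cite{CC22} & $45$ & $13$ & $1/2$ & $117/116$\\
\cite{NRT25} & $45$ & $10$ & $1/2$ & $111/110$\\
Theorem~\ref{thm:main} & $22.5$ & $4.5$ & $1/4$ & $109/108$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}

The search in~\cite{NRT25} optimized the equation gadget while the rest of the reduction stayed fixed. The simplification here comes from changing how that gadget is attached to the variables. We chose the parameters to keep the proof short and do not claim that they are optimal. Five sixths of the cost lies in the amplifiers, so a sparser amplifier for even subgraphs is the natural place to look for a better constant.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:red}

Graphs may have loops and parallel edges. A loop adds two to the degree of its vertex, and loops and pairs of parallel edges count as cycles.

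\begin{defn}[Tour]
Let $G$ be a connected graph in which some edges are marked as forced. A \emph{tour} is a multiset $T$ of edges that contains every forced edge, gives every vertex even degree, and connects all the vertices. Its cost $|T|$ is its size, counted with multiplicity. The least cost of a tour is $\opt(G)$.
\end{defn}

\begin{lem}[Removing forced edges, after~\cite{Lam14}]\label{lem:forced}
Given $G$ with $F$ forced edges and a fixed integer $L\ge2$, one can construct in polynomial time a metric TSP instance whose optimum lies between $\opt(G)-2F/L$ and $\opt(G)$.
\end{lem}

\begin{proof}
Give each unforced edge length $1$, replace each forced edge by a path of $L$ edges of length $1/L$, and take the shortest-path metric. Shortcutting an Euler circuit of a tour gives the upper bound.

Conversely, expand an optimal cycle into a closed walk through all vertices. This walk misses at most one edge of each of the $F$ paths, since it could not reach the vertices between two missed edges. Add two copies of each such missed edge, at total cost at most $2F/L$. The multiplicities along each path are now positive and have the same parity. Lowering them to their minimum on that path yields a tour of $G$.
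\end{proof}

\begin{thm}[H\aa stad~\cite{Has01}; see {\cite[Theorem~2]{CC03}} for this form]\label{thm:hastad}
For every $\delta\in(0,1/4)$ there is an integer $D$ with the following property. For systems of $m$ equations $x\oplus y\oplus z=c$ over $\{0,1\}$ in which each variable occurs exactly $D$ times, these two cases are NP-hard to tell apart:
\begin{enumerate}
\item \textbf{Completeness:} some assignment violates at most $\delta m$ equations.
\item \textbf{Soundness:} every assignment violates at least $(1/2-\delta)m$ equations.
\end{enumerate}
\end{thm}

Each variable will be replaced by a copy of the following graph.

\begin{defn}[Amplifier]\label{def:amp}
Let $H$ be a graph consisting of $2n$ vertices of degree one, the \emph{contacts}, and at most $5n$ vertices of degree four, the \emph{checkers}. Each contact is joined to a checker by an edge called its \emph{leg}.

A set $S$ of edges is \emph{even} if every checker has degree $0$, $2$ or $4$ in $S$. Let $b(S)$ be the number of checkers of degree $2$ in $S$, and $\ell(S)$ the number of legs in $S$. We call $H$ an \emph{$(n,\delta)$-amplifier} if it has the following properties.
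\begin{enumerate}
\item \textbf{Coloring:} The edges are colored $0$ and $1$ so that every checker has degree two in each color, and there are $n$ legs of each color.
\item \textbf{Connectivity:} Every component contains a contact, and every family of vertex-disjoint cycles has at most $\delta n$ members.
\item \textbf{Expansion:} Every even set $S$ satisfies $\min\{\ell(S),\,2n-\ell(S)\}\le 2b(S)+\delta n$.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:amp}
For every $\delta>0$ and every sufficiently large even $n$, an $(n,\delta)$-amplifier exists.
\end{thm}

Theorem~\ref{thm:amp} is proved in Appendix~\ref{app:amp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1/32)$ and take a system from Theorem~\ref{thm:hastad}. Write $x^a$ for the literal that is true exactly when $x=a$. An equation on $x,y,z$ can be written in four equivalent ways as $x^\alpha\oplus y^\beta\oplus z^\gamma=1$, and each of the six literals appears in two of them. Replace every equation by $R$ copies of each of its four forms. This does not change the fraction of equations that any assignment violates.

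Now every equation asks for an odd number of its three literals to be true, and every literal occurs exactly $n=2DR$ times. Let $m$ be the new number of equations, so that there are $3m/(2n)$ variables. Choose the constant $R$ so large that an $(n,\delta)$-amplifier $H$ exists. As $H$ depends only on $\delta$, it can be built into the reduction.

Take a copy $H_x$ of $H$ for each variable $x$. Assign the $n$ contacts of $H_x$ whose legs have color $a$ bijectively to the $n$ occurrences of $x^a$. The edges of these copies are unforced. We obtain the graph $G$ in three steps.
\begin{itemize}
\item \textbf{Checkers:} Split each checker $v$ into two vertices $v_0,v_1$, where $v_a$ keeps the edges of color $a$. Join $v_0$ and $v_1$ by two parallel forced edges.
\item \textbf{Contacts:} Add one vertex $s$, and join every contact to $s$ by a forced edge.
\item \textbf{Equations:} Join the three contacts of each equation by a triangle of unforced edges.
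\end{itemize}
The graph $G$ is connected, because every component of $H$ contains a contact. There are $3m$ contacts and $N\le 15m/2$ checkers, and hence at most $18m$ forced edges. Put
\[
W=3N+\tfrac32\cdot 3m\le 27m .
\]

\begin{lem}[Completeness]\label{lem:comp}
If some assignment violates at most $\delta m$ equations, then $\opt(G)\le W+5\delta m$.
\end{lem}

\begin{lem}[Soundness]\label{lem:sound}
For every tour $T$ of $G$, some assignment violates at most $2(|T|-W)+\frac32\delta m$ equations.
\end{lem}

Granting these lemmas, apply Lemma~\ref{lem:forced} with $L=\lceil 36/\delta\rceil$, which loses at most $\delta m$. The resulting metric has optimum at most $W+5\delta m$ in the completeness case, and at least $W+(1/4-3\delta)m$ in the soundness case. Since $W\le27m$, the ratio of these two values is at least
\[
1+\frac{1/4-8\delta}{27+5\delta},
\]
which tends to $109/108$ as $\delta\to0$.
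\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:comp} and~\ref{lem:sound}}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Take every forced edge once. In each $H_x$, take all edges whose color is the value of $x$. A leg is then taken exactly when its literal is true. A satisfied equation has zero or two false literals; if it has two, take the triangle edge between their contacts. In a violated equation, take a second copy of the forced edge at each false contact. Every vertex other than $s$ now has even degree, and therefore so does $s$.

Count each forced edge at its checker or contact, and count each unforced edge as $1/2$ at each end. Every checker counts $3$. Every contact counts $3/2$, except for at most $3\delta m$ contacts of violated equations, which count $2$. So we have taken at most $W+\frac32\delta m$ edges.

In $H_x$, the chosen color class consists of vertex-disjoint cycles and contact-to-contact paths, which together cover all checkers. The forced edges join the two halves of every checker, and join every contact to $s$. Hence each component that misses $s$ comes from one of these cycles, and there are at most $\delta n\cdot 3m/(2n)=\frac32\delta m$ of them. As $G$ is connected, we can merge components one at a time by adding two copies of an edge. This costs at most $3\delta m$ and produces a tour.
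\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $X$ be the set of unforced edges that have odd multiplicity in $T$. Call a checker \emph{idle} if no edge of $X$ touches either of its halves. Identify the two halves of every checker, and fix a spanning tree of $T$ in the resulting graph, rooted at $s$. The edge from an idle checker to its parent is unforced and is not in $X$, so $T$ contains it at least twice. Distinct checkers have distinct parent edges. The following charges therefore add up to at most $|T|$:
\begin{itemize}
\item each copy of a forced edge in $T$ charges $1$ to its checker or contact;
\item each edge of $X$ charges $1/2$ to each of its ends;
\item the parent edge of each idle checker charges $2$ to that checker.
\end{itemize}

\mypar{Checkers} Let $f\ge2$ be the number of copies of forced edges between $v_0$ and $v_1$ in $T$, and let $d_a\in\{0,1,2\}$ be the degree of $v_a$ in $X$. Degrees in $T$ are even, so $d_0\equiv d_1\equiv f\pmod 2$. This leaves the following cases.
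\[
\begin{array}{c|cccc}
(d_0,d_1) & (2,0)\text{ or }(0,2) & (0,0) & (1,1) & (2,2)\\ \hline
\text{charge at least} & 2+1 & 2+2 & 3+1 & 2+2
\end{array}
\]
Call $v$ \emph{bad} if $d_0=d_1$. Every checker is charged at least $3$, and every bad checker at least $4$.

\mypar{Equations} Suppose that a contact has degree $d$ in $X$, and that its forced edge is used $f\ge1$ times. Then $f+d$ is even. So its charge $f+d/2$ equals $3/2$ if $f=d=1$, and is at least $2$ otherwise.

Call an equation \emph{bad} if an even number of its three legs lie in $X$. The degrees in $X$ of its three contacts then have an even sum, because each triangle edge in $X$ contributes two. They cannot all equal $1$, so one of these contacts is charged at least $2$.

If there are $p$ bad checkers and $q$ bad equations, summing the charges gives
\begin{equation}\label{eq:charge}
|T|\ge W+p+q/2 .
\end{equation}

\mypar{The assignment} Fix a variable $x$, and let $p_x$ be the number of bad checkers in $H_x$. For $a\in\{0,1\}$, let $S_a$ be the symmetric difference of $X\cap E(H_x)$ and the color class $a$ of $H_x$. A checker has degree $2-d_a+d_{1-a}$ in $S_a$. This number is even, and it equals $2$ exactly when the checker is bad. So $S_a$ is an even set with $b(S_a)=p_x$. The sets $S_0$ and $S_1$ are complementary, so by expansion one of them satisfies $\ell(S_a)\le 2p_x+\delta n$. Choose such an $S_a$ and set $x=a$.

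A leg of $H_x$ outside the chosen set lies in $X$ exactly when its literal is true. Hence every violated equation is bad or has a leg in one of the chosen sets. By~\eqref{eq:charge}, the number of violated equations is at most
\[
q+\sum_x(2p_x+\delta n)=q+2p+\tfrac32\delta m\le 2(|T|-W)+\tfrac32\delta m. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:amp}}
\label{app:amp}

Take $5n$ checkers with four half-edges each. At $2n$ of the checkers, make one half-edge the leg of a new contact. Call the other $18n$ half-edges \emph{inner}, and pair them uniformly at random to form $9n$ inner edges. We show that the expansion property and the bound on disjoint cycles each hold with probability $1-o(1)$ as $n\to\infty$, and then we color the graph.

\mypar{Expansion} The complement of an even set is even and has the same value of $b$. So if expansion fails, there is an even set $S$ with $\ell(S)-2b(S)>\delta n$ that has $h\le 9n/2$ inner edges. Here $h\ge1$, because $S$ contains a leg and no checker has two legs. Fix $h$ and put
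\[
r=\frac{h}{9n-h}\in(0,1],\qquad t=\sqrt{r/12}<\frac13 .
\]

A \emph{pattern} selects zero, two or four of the half-edges at every checker, where a leg counts as a half-edge. Patterns do not depend on the pairing. If a pattern selects $i$ inner half-edges and $\ell$ legs, and selects exactly two half-edges at $b$ of the checkers, we give it the weight $r^{i/2}\,t^{2b-\ell}$. This weight is a product over the checkers. The eight choices at a checker without a leg, and at a checker with a leg, have total weights
\[
Z_0=1+6t^2r+r^2=1+\tfrac32r^2,\qquad
Z_1=1+3t\sqrt r+3t^2r+\frac{r^{3/2}}{t}=1+\tfrac{5\sqrt3}{2}\,r+\tfrac14r^2 .
\]
We claim that
\begin{equation}\label{eq:poly}
Z_1^2Z_0^3\le(1+r)^9 .
\end{equation}
Indeed, $5\sqrt3<9$ and $r\le1$ give $Z_1^2\le 1+9r+\frac{77}{4}r^2+\frac94r^3+\frac1{16}r^4\le 1+9r+22r^2$. Moreover,
\begin{align*}
&8(1+r)^9-(1+9r+22r^2)(2+3r^2)^3\\
&\qquad=(76r^2+348r^3+162r^4-543r^6)+522(r^5-r^8)+45r^7+8r^9 ,
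\end{align*}
and both brackets on the right are nonnegative on $[0,1]$, the first because $76+348+162>543$.

By~\eqref{eq:poly}, all patterns together have weight $Z_1^{2n}Z_0^{3n}\le(1+r)^{9n}$. A pattern with $i=2h$ and $\ell-2b>\delta n$ has weight at least $r^h3^{\delta n}$. The number of such patterns is therefore at most
\[
3^{-\delta n}\,r^{-h}(1+r)^{9n}\le 3^{-\delta n}(9n+1)\binom{9n}{h},
\]
since our choice of $r$ makes $\binom{9n}{h}r^h$ the largest term in the binomial expansion of $(1+r)^{9n}$.

Such a pattern comes from a set of edges only if its $2h$ inner half-edges are paired among themselves. This has probability
\[
\binom{9n}{h}\Big/\binom{18n}{2h}\le 1\Big/\binom{9n}{h},
\]
because $\binom{18n}{2h}\ge\binom{9n}{h}^2$. Summing over these patterns and over $h$, we find that expansion fails with probability at most $(9n+1)^2\,3^{-\delta n}=o(1)$.

\mypar{Connectivity} Let $k=\lceil10/\delta\rceil$. Reveal the pairing in breadth-first order from a given checker, up to depth $k$. This reveals $O_k(1)$ pairs, each of which leads to a checker already seen with probability $O_k(1/n)$. So the expected number of checkers on cycles of length at most $k$ is $O_k(1)$. By Markov's inequality, with probability $1-o(1)$ there are at most $\delta n/2$ of them. A family of vertex-disjoint cycles then has at most $\delta n/2$ members of length at most $k$, and at most $5n/k\le\delta n/2$ longer members.

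Fix a pairing that satisfies both this bound and expansion, and delete every component that has no contact. Both properties survive, since the cycles and even sets of the remaining graph are cycles and even sets of the original one, with the same values of $b$ and $\ell$.

\mypar{Coloring} Temporarily merge all contacts into one vertex. The resulting graph is connected and has even degrees. If $N'$ checkers remain, it has $2N'+n$ edges, which is an even number. Color the edges $0$ and $1$ alternately along an Euler circuit. Each passage through a vertex enters on one color and leaves on the other. Hence every checker has degree two in each color, and there are $n$ legs of each color. \qed

\end{document}
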